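\documentclass{article}
\usepackage{amsmath,amsfonts}
\begin{document}
\title{Discrete Fourier Transform algorithms with $O(N)$ multiplications and $O(N\log N)$ additions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that for every $N$ the Discrete Fourier Transform (DFT) of size $N$ can be computed with $O(N)$ multiplications and, at the same time, $O(N\log N)$ additions. Arithmetic is exact and complex, constants are precomputed and unrestricted, and every multiplication by a constant is counted. This implies the bounds $O(N\log^c\log N)$ and $O(N\log^{1/k}N)$ on the number of multiplications, which Stasi\'nski derived for special sizes from an unproved assumption on the density of certain primes. The proof needs no such assumption and no recursive estimate. Six short DFTs are computed together, each lending its memory to the others, so that Bluestein's algorithm runs without zero padding. With polynomial transforms this gives a module having a fixed number of multiplication stages, and nesting of modules leaves that number unchanged. The order $O(N)$ is optimal. The constants are large, and no practical gain is claimed.
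\end{abstract}

\section{Introduction}
\label{intro}

The Fast Fourier Transform (FFT) of Cooley and Tukey \cite{ct} uses $O(N\log N)$ additions and $O(N\log N)$ multiplications. The two counts were later studied separately. Winograd showed that $O(N)$ multiplications by irrational constants suffice if other operations are not limited \cite{wino79}. His nested algorithms \cite{wino78} and Nussbaumer's polynomial transforms \cite{nuss} save multiplications at practical sizes. This leads to the question of how few multiplications are needed when the number of additions must stay $O(N\log N)$.

Continuing \cite{stas87}, Stasi\'nski \cite[Theorems 2, 3]{stas23} gave infinite classes of such algorithms having $O(N\log^c\log N)$ multiplications, $c\le1$, or $O(N\log^{1/k}N)$ multiplications, $k$ a natural number. He nests Rader algorithms for primes of the form $2^a3^b+1$ and similar ones, splits the convolutions into products modulo cyclotomic polynomials, and for the first bound solves a recurrence. The analysis assumes that these forms contain primes as often as random integers do, which is unproved.

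In 2026 the total number of operations was brought below the order $N\log N$ by OpenAI \cite{oa1}, \cite{oa2}, and then, as reported in \cite[section 14.3]{ye}, to $O(N\sqrt{\log N})$ by Alman. Read as a bound on multiplications, the latter covers $k=2$, but neither larger $k$ nor the bound $O(N\log^c\log N)$. The papers \cite{oa1}, \cite{oa2} are the closest in method to the present one. They factor a $q$-point DFT into $O(\log^4q)$ layers on exactly $q$ samples, borrowing occupied samples as workspace, and run these layers in step for mutually prime sizes. That plan is followed here. Their factorization, which rests on triangular Toeplitz matrices and displacement rank, is replaced by a short one with a constant number of stages. Mutually prime sizes, Bluestein's algorithm and polynomial transforms were combined earlier by Harvey and van der Hoeven \cite{hh}, who avoid the cost of padding by approximate resampling.

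In this paper it is proved that for all $N\ge2$ there is a DFT algorithm with
\begin{equation}
\label{main}
M(N)=O(N),\qquad A(N)=O(N\log N),
\end{equation}
where $M(N)$ and $A(N)$ are the numbers of multiplications and additions. An algorithm is a fixed sequence of exact complex additions, subtractions and multiplications by precomputed complex constants. Subtractions and sign changes count as additions. All multiplications count, including those by rational numbers. As in \cite{stas23}, data permutations and the preparation of constants are not counted. Counting real operations instead changes (\ref{main}) only by constant factors.

Nesting of DFT modules over a ring of polynomials, taken from \cite{wino78}, \cite{stas23}, preserves the number of their multiplication stages, section \ref{nest}. The key step is a module of any size in which this number is constant, section \ref{module}. Each stage needs a constant number of multiplications per sample, section \ref{prod}. The sizes of the modules are read off a binomial coefficient, section \ref{arith}, and the operations are counted in appendix \ref{proofs}. No result of \cite{stas23}, \cite{oa1} or \cite{oa2} is used in the proofs.

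\section{Nesting}
\label{nest}

Let $W_n=\exp(-j2\pi/n)$, and let ${\bf T}_n=(W_n^{ab})_{0\le a,b<n}$ be the DFT matrix. If ${\bf P}_n$ is the permutation $a\mapsto-a \bmod n$, then
\[
{\bf T}_n^2=n{\bf P}_n,\qquad n{\bf T}_n^{-1}=\overline{\bf T}_n={\bf P}_n{\bf T}_n .
\]
Let $K=q_1\cdots q_r$ with pairwise mutually prime factors. The index mappings $a_i=a\bmod q_i$ and $b=\sum_i(K/q_i)b_i \bmod K$ of Good \cite{good} are bijective and give $W_K^{ab}=\prod_iW_{q_i}^{a_ib_i}$. Hence, up to permutations of rows and columns,
\begin{equation}
\label{pfa}
{\bf I}_{6^r}\otimes{\bf T}_K=({\bf I}_6\otimes{\bf T}_{q_1})\otimes\cdots\otimes({\bf I}_6\otimes{\bf T}_{q_r}),
\end{equation}
where $\otimes$ is the Kronecker product. The reason for taking six copies of each DFT appears in section \ref{borrow}.

Data samples are taken from the commutative ring
\[
R=\mathbb{C}[Z]/(Z^L+1),\qquad L \mbox{ a power of } 4 .
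\]
A complex matrix acts on each of the $L$ coefficients separately, so one DFT over $R$ computes $L$ ordinary DFTs. Addition and subtraction in $R$, and multiplication by a power of $Z$, will be called {\em simple operations}. Each costs at most $L$ complex additions and no multiplications.

A {\em stage} of size $s$ is an $s\times s$ matrix ${\bf E}{\bf H}$ over $R$, where ${\bf H}$ is diagonal and ${\bf E}$ can be applied to a vector in at most $2s\log_2s$ simple operations. A diagonal matrix is a stage. A stage remains one if its rows or columns are permuted, or if an identity block is appended to it.

The Kronecker product of stages of sizes $s_1$, $s_2$ is also a stage. Indeed,
\[
({\bf E}_1{\bf H}_1)\otimes({\bf E}_2{\bf H}_2)=({\bf E}_1\otimes{\bf E}_2)({\bf H}_1\otimes{\bf H}_2),
\]
the last factor is diagonal, and the row-column method applies ${\bf E}_1\otimes{\bf E}_2$ in at most
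\[
s_2\cdot2s_1\log_2s_1+s_1\cdot2s_2\log_2s_2=2s_1s_2\log_2(s_1s_2)
\]
simple operations. Taking Kronecker products stage by stage, we obtain:
\begin{quote}
{\bf Lemma 1:} If each of several matrices is a product of $d$ stages, then their Kronecker product is a product of $d$ stages.
\end{quote}
It is essential that stages are square. If the data were padded to double length inside every module, the nested algorithm would have to process $2^r$ times more samples.

\section{Improvements to Bluestein's algorithm}
\label{module}

\subsection{Basic algorithm \cite{blue}, \cite{nuss}}
\label{basic}

For any $m\ge2n$, the matrix ${\bf T}_n$ is the upper left block of an $m\times m$ complex matrix
\begin{equation}
\label{chirp}
{\bf B}={\bf D}{\bf C}{\bf D},\qquad {\bf D} \mbox{ diagonal},\quad {\bf C} \mbox{ circulant},\quad \mbox{both invertible}.
\end{equation}
To see this, put $\eta=W_{2n}$, so that $W_n^{ab}=\eta^{a^2}\eta^{-(a-b)^2}\eta^{b^2}$. Take ${\bf D}={\rm diag}(\eta^{a^2})$ and ${\bf C}=(c_{a-b})$, with indices of $c$ modulo $m$ and $c_i=\eta^{-i^2}$ for $|i|<n$. The entry $c_n$ is still free; set all other free entries to zero. Each of the $m$ eigenvalues $\sum_ic_iW_m^{ai}$ of ${\bf C}$ vanishes for only one value of $c_n$, and we choose $c_n$ different from these values.

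Suppose that $\rho^m=1$ and $\sum_{a=0}^{m-1}\rho^{ai}=0$ for $0<i<m$, and write ${\bf F}(\rho)=(\rho^{ab})_{0\le a,b<m}$. Multiplying out gives the convolution theorem:
\begin{equation}
\label{conv}
{\bf C}={\bf F}(\rho^{-1})\,{\bf H}\,{\bf F}(\rho),\qquad
{\bf H}={\rm diag}\Big(\frac1m\sum_{i=0}^{m-1}c_i\rho^{ai}\Big)_{0\le a<m}.
\end{equation}
One possible root is $\rho=W_m$. If $m$ is a power of 2 and $2\le m\le2L$, another is $\rho=Z^{2L/m}\in R$. In this case $\rho^{m/2}=-1$, so for $0<i<m$ one factor of
\[
\sum_{a=0}^{m-1}\rho^{ai}=(1+\rho^{i})(1+\rho^{2i})(1+\rho^{4i})\cdots(1+\rho^{im/2})
\]
is zero. The matrices ${\bf F}(\rho^{\pm1})$ are then polynomial transforms, and the radix-2 FFT applies each of them in at most $\frac32m\log_2m$ simple operations. For such $m$, therefore,
\[
{\bf B}={\bf D}\cdot\big({\bf F}(\rho^{-1}){\bf H}\big)\cdot\big({\bf F}(\rho){\bf D}\big)
\]
is a product of three stages. So is ${\bf B}^{-1}$, since it is also of the form (\ref{chirp}).

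\subsection{Removal of zero padding}
\label{borrow}

Let $2\le q\le L$, and let $m$ be the smallest power of 2 with $m\ge2q$. Then $m\le2L$ and $m<4q$. The module works on six vectors from $R^q$. Call two of them $x$ and $y$, and let $z$ consist of $m-q$ samples of the other four. These samples take the place of the padding zeros, although their values are arbitrary.

Let ${\bf A}$ be ${\bf T}_q$ or $-{\bf T}_q^{-1}=-\overline{\bf T}_q/q$. Scaling and complex conjugation preserve the form (\ref{chirp}). Hence there is an $m\times m$ matrix ${\bf B}$ of this form whose first $q$ rows are $[\,\frac12{\bf A}\;\;{\bf G}\,]$, for some matrix ${\bf G}$.
\begin{quote}
{\bf Algorithm 1:}

Task: Replace $y$ by $y+{\bf A}x$, leaving all other samples unchanged.

Perform the following steps twice:

1. $(x,z)\leftarrow{\bf B}(x,z)$.

2. $y\leftarrow y+x$.

3. $(x,z)\leftarrow{\bf B}^{-1}(x,z)$.

4. $z\leftarrow-z$.
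\end{quote}
The first pass adds $\frac12{\bf A}x+{\bf G}z$ to $y$, and the second adds $\frac12{\bf A}x-{\bf G}z$. At the end $x$ and $z$ have their initial values. The algorithm consists of $2(3+1+3+1)=16$ stages of size $6q$. Undoing a computation after reading its result is Bennett's idea \cite{bennett}. Cancelling the unknown contents of a workspace by a second pass comes from catalytic computation \cite{cat}, and is used for the DFT in \cite{oa2}; see also the in-place products in \cite{dg}.

Three such updates give two DFTs. This is the familiar exchange of two registers by three additions, used also in \cite{oa1}.
\begin{quote}
{\bf Algorithm 2:}

Task: Replace $(x,y)$ by $({\bf T}_qx,{\bf T}_qy)$, leaving all other samples unchanged.

1. By Algorithm 1 compute, in this order,
\[
y\leftarrow y+{\bf T}_qx,\qquad x\leftarrow x-{\bf T}_q^{-1}y,\qquad y\leftarrow y+{\bf T}_qx .
\]

2. $(x,y)\leftarrow(y,\,-q{\bf P}_qx)$.
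\end{quote}
In step 1 the pair of vectors changes as follows:
\[
(x,y)\to(x,\;y+{\bf T}_qx)\to(-{\bf T}_q^{-1}y,\;y+{\bf T}_qx)\to(-{\bf T}_q^{-1}y,\;{\bf T}_qx).
\]
As $q{\bf P}_q{\bf T}_q^{-1}={\bf T}_q$, step 2 completes the task, using $3\cdot16+1=49$ stages in all. Applying Algorithm 2 to the three pairs of vectors in turn, we obtain:
\begin{quote}
{\bf Lemma 2:} For $2\le q\le L$ the matrix ${\bf I}_6\otimes{\bf T}_q$ is a product of 147 stages.
\end{quote}

\section{Optimization of polynomial products}
\label{prod}

The only multiplications in a stage are products by fixed elements of $R$. As $L$ will be of order $\log N$, we can afford $O(L^2)$ additions for each product. It is then enough to use Toom's evaluation at small integers \cite{toom}, in transposed form and in two dimensions.

Let $H(Z)=\sum_{i=0}^{L-1}h_iZ^i$ be fixed, and write the variable polynomial in reversed order, $X(Z)=\sum_{b=0}^{L-1}x_bZ^{L-1-b}$. Put $h_i=-h_{i+L}$ for $-L<i<0$, and $g_i=h_{i-L+1}$ for $0\le i\le2L-2$. The coefficient of $Z^a$ in $H(Z)X(Z)\bmod(Z^L+1)$ is
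\begin{equation}
\label{hankel}
y_a=\sum_{b=0}^{L-1}g_{a+b}\,x_b .
\end{equation}
Let $\ell=\sqrt L$. There are constants $w_{\alpha\beta}$, $1\le\alpha,\beta\le2\ell-1$, such that
\[
\sum_{\alpha,\beta}w_{\alpha\beta}\,\alpha^{i_1}\beta^{i_2}=g_{i_1+\ell i_2}\qquad\mbox{for }0\le i_1,i_2\le2\ell-2,
\]
because the matrix of this linear system is the Kronecker square of an invertible Vandermonde matrix. Let ${\bf V}=(\alpha^i)$, with $1\le\alpha\le2\ell-1$ and $0\le i<\ell$.
\begin{quote}
{\bf Algorithm 3:}

Task: Compute (\ref{hankel}).

1. Multiply the vector $(x_b)$ by ${\bf V}\otimes{\bf V}$.

2. Multiply entry $(\alpha,\beta)$ of the result by $w_{\alpha\beta}$.

3. Multiply the result by ${\bf V}^T\otimes{\bf V}^T$.
\end{quote}
For $a=a_1+\ell a_2$ and $b=b_1+\ell b_2$, with digits smaller than $\ell$, the sample $x_b$ reaches output $a$ with coefficient $\sum w_{\alpha\beta}\,\alpha^{a_1+b_1}\beta^{a_2+b_2}=g_{a+b}$, as required.

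Step 2 has $(2\ell-1)^2<4L$ multiplications. In steps 1 and 3, a product by $\alpha$ is formed by $\alpha-1$ additions. The matrix ${\bf V}$ is applied by Horner's rule. The matrix ${\bf V}^T$ is applied to a vector $(v_\alpha)$ by forming $v_\alpha,\alpha v_\alpha,\alpha^2v_\alpha,\ldots$ and summing over $\alpha$. In both cases there are at most $\ell\cdot2\ell$ additions for each $\alpha$, so at most $4\ell^3$ in all. The row-column method does this fewer than $3\ell$ times in each of steps 1 and 3. Therefore:
\begin{quote}
{\bf Lemma 3:} A product by a fixed element of $R$ requires at most $4L$ multiplications and $24L^2$ additions.
\end{quote}

\section{Arithmetical complexity}
\label{arith}

\subsection{Lower bound on the number of multiplications}

The following bound only serves to show that (\ref{main}) has the best possible order of $M(N)$. It is a simple case of the classical arguments of \cite{wino79}, \cite{hb}.
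\begin{quote}
{\bf Theorem 1:} Every $N$-point DFT algorithm, in the sense of section \ref{intro}, has $M(N)\ge N-\tau(N)$, where $\tau(N)\le2\sqrt N$ is the number of divisors of $N$.
\end{quote}
{\em Proof:} Consider rational inputs $x$. The operand of the first multiplication is an integer linear form in $x$. On its kernel the operand of the second one agrees with an integer linear form, and so on. We obtain a subspace of $\mathbb{Q}^N$ of dimension at least $N-M(N)$ on which all operands of multiplications vanish, so that $X={\bf T}_Nx$ is rational. For $e$ mutually prime with $N$, apply the automorphism $W_N\mapsto W_N^e$ to $x(b)=\frac1N\sum_aX(a)W_N^{-ab}$. It gives $x(b)=x(eb\bmod N)$. Thus $x(b)$ depends only on $\gcd(b,N)$, and the dimension is at most $\tau(N)$. {\em Q.E.D.}

\subsection{Choice of algorithm sizes}
\label{sizes}

Lemma 2 holds for modules of every size up to $L$, so all we need is a large number having small mutually prime factors. As in Erd\H{o}s's proof of Bertrand's postulate \cite{erdos}, take
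\[
K=K_u=\binom{2u}{u}=q_1\cdots q_r,\qquad u\ge1,
\]
where the $q_i$ are powers of distinct primes. Three properties are used.
\begin{itemize}
\item[(a)] $K_1=2$ and $2\le K_{u+1}/K_u=(4u+2)/(u+1)<4$. In particular, $u\le\log_2K$.
\item[(b)] $q_i\le2u$. Indeed, the exponent of a prime $p$ in $K$ is $\sum_{e\ge1}(\lfloor2u/p^e\rfloor-2\lfloor u/p^e\rfloor)$. Each term is 0 or 1, and it is 0 when $p^e>2u$.
\item[(c)] $6^r=O(\sqrt K)$. Indeed, at most 35 of the distinct numbers $q_i$ are smaller than 36, so $K\ge36^{r-35}$.
\end{itemize}
Let $L$ be the smallest power of 4 with $L\ge2u$. By (a) and (b),
\begin{equation}
\label{Lsize}
q_i\le L<8\log_2K .
\end{equation}

\subsection{Multiplications and additions}

The operation count in appendix \ref{proofs} gives the main result.
\begin{quote}
{\bf Theorem 2:} For every $N\ge2$ there is an $N$-point DFT algorithm, in the sense of section \ref{intro}, that uses $O(N)$ multiplications and $O(N\log N)$ additions. The implied constants are absolute.

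Note: In particular, there are DFT algorithms of arithmetical complexity $O(N\log N)$ whose multiplicative complexity is $O(N\log^c\log N)$ for every $c\ge0$, and $O(N\log^{1/k}N)$ for every natural $k$. These are the bounds of \cite[Theorems 2, 3]{stas23}. They are attained here by different algorithms, so nothing follows about the primes used in \cite{stas23}.
\end{quote}

\section{Conclusion}

The DFT of any size can be computed with the optimal order of multiplications while the number of additions remains $O(N\log N)$. Special primes were needed in \cite{stas23} so that Rader convolutions would fit polynomial transforms without padding. Once the padding is borrowed from other data, modules of any size will do, and the question about primes disappears. The result is asymptotic. Its constants are far too large to compete with the practical algorithms tabulated in \cite{stas23}, and numerical stability has not been considered.

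\appendix

\section{Proofs}
\label{proofs}

Let $K$, $r$ and $L$ be as in section \ref{sizes}, and put $J=6^rL$.
\begin{quote}
{\bf Corollary 1:} A batch of $J$ DFTs of size $K$ can be computed with $O(JK)$ multiplications and $O(JK\log K)$ additions.
\end{quote}
{\em Proof:} The batch is one application of ${\bf I}_{6^r}\otimes{\bf T}_K$ over $R$. By (\ref{pfa}), (\ref{Lsize}) and Lemmas 1 and 2, this matrix is a product of 147 stages of size $s=6^rK$. By Lemma 3 a stage costs at most $4Ls$ multiplications and $Ls(24L+2\log_2s)$ additions. Here $Ls=JK$, and both $L$ and $\log_2s$ are $O(\log K)$, by (\ref{Lsize}) and (c). {\em Q.E.D.}

\begin{quote}
{\bf Corollary 2:} The DFT of size $K^2$ can be computed with $O(K^2)$ multiplications and $O(K^2\log K)$ additions.
\end{quote}
{\em Proof:} The Cooley--Tukey identity
\[
W_{K^2}^{(a_1+Ka_2)(Kb_1+b_2)}=W_K^{a_1b_1}\,W_{K^2}^{a_1b_2}\,W_K^{a_2b_2}
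\]
splits this DFT into two rounds of $K$ DFTs of size $K$, with $K^2$ multiplications between the rounds. Compute each round in batches of $J$, filling the last batch with zero vectors. A round then contains fewer than $K+J$ DFTs. By (c) and (\ref{Lsize}), $J=O(\sqrt K\log K)=O(K)$, and Corollary 1 gives the bounds. {\em Q.E.D.}

\medskip\noindent
{\em Proof of Theorem 2:} Take the smallest $u$ for which $m=K_u^2\ge2N$. By (a), $m<32N$. Pad the input with zeros to length $m$, and use (\ref{chirp}) for $n=N$ together with (\ref{conv}) for $\rho=W_m$. Since ${\bf F}(\rho)={\bf T}_m$ and ${\bf F}(\rho^{-1})={\bf P}_m{\bf T}_m$, the $N$-point DFT is computed by two DFTs of size $m$ and at most $3m$ further multiplications. By Corollary 2 the total is $O(N)$ multiplications and $O(N\log N)$ additions. {\em Q.E.D.}

\end{document}
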